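\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\A}{\mathbf{A}}
\newcommand{\hA}{\widehat{\mathbf{A}}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\diag}{\mathrm{diag}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{question}{Question}

\title{Rows versus Columns: An Elementary Proof of a Sharp\\ Error Bound for Truncated SVD of High-rank Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Du, Wang and Singh (2017) bounded the Frobenius-norm error of the rank-$k$ truncation $\hA_k$ of an estimate $\hA$ that is within $\delta$ of a positive semi-definite (PSD) matrix $\A$ in spectral norm. We prove their theorem in a few lines, by comparing the first $k$ rows of $\hA$ with its first $k$ columns in suitable coordinates. The proof has two features.
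\begin{enumerate}
\item \emph{It is elementary}: it uses the definition of a best rank-$k$ approximation and the triangle inequality, and needs no perturbation theorem, trace inequality or auxiliary lemma.
\item \emph{It is sharp}: for arbitrary matrices and every $\delta$ it gives
$\|\hA_k-\A\|_F^2\le(\|\A-\A_k\|_F+2\sqrt k\,\delta)^2+k\delta^2$,
which is the exact worst case when both dimensions are at least $2k$.
\end{enumerate}
\end{abstract}

\section{Introduction}

Suppose that a matrix $\A$, possibly of full rank, is known only through an estimate $\hA$ with $\|\hA-\A\|_2\le\delta$. Such estimates arise in matrix completion, de-noising and covariance estimation. Their Frobenius-norm error can be large, and the usual remedy is to replace $\hA$ by its rank-$k$ truncated singular value decomposition (SVD) $\hA_k$. No matrix of rank $k$ has error below $\|\A-\A_k\|_F$, so one asks how close $\hA_k$ comes to this benchmark.

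The bound of \citet{am07} exceeds the benchmark by a term that grows with $\|\A_k\|_F$. The main theorem of \citet[Theorem 2.1]{dws17} removes this dependence. It states that if $\A$ is PSD, $\hA$ is symmetric and $\delta=\epsilon^2\sigma_{k+1}(\A)$ with $0<\epsilon\le1/4$, then
\begin{equation}
\|\hA_k-\A\|_F\le(1+32\epsilon)\|\A-\A_k\|_F+102\sqrt{2k}\,\epsilon^2\|\A-\A_k\|_2.
\label{eq:dws}
\end{equation}

This paper gives a short proof of a sharp form of Eq.~\eqref{eq:dws}. The idea is to take the left basis from $\hA$ and the right basis from $\A$. Truncating $\hA$ then means keeping $k$ rows, truncating $\A$ means keeping $k$ columns, and the problem reduces to comparing two off-diagonal blocks. We group the earlier work by method.

\paragraph{Eigenspace perturbation}
\citet{dws17} isolate a window of eigenvalues around $\sigma_k(\A)$ and use it to build a rank-$k$ reference matrix aligned with $\hA_k$. Their argument runs through five lemmas and relies on the Davis--Kahan, Weyl and Poincar\'e inequalities. We use none of these. One of the five lemmas is in fact false as stated (Section~\ref{sec:reference}), although the theorem is true.

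\paragraph{Oracle inequalities}
Rank-penalized estimators are commonly analyzed by expanding the least-squares optimality condition and bounding the cross term by trace duality \citep{bsw11,klopp11}. This work predates Eq.~\eqref{eq:dws}, but Klopp's calculation adapts to a fixed rank, and it then gives the simplest earlier route to Eq.~\eqref{eq:dws} that we know. We write it out in Section~\ref{sec:main} for comparison. More recently, \citet[Theorem 1]{kumar25} proved $\|\hA_k-\A\|_F\le(2+\sqrt2)(\|\A-\A_k\|_F+\sqrt k\,\delta)$ for arbitrary matrices. Because of its leading constant, that bound does not imply Eq.~\eqref{eq:dws}.

\paragraph{Exactly low-rank matrices}
When $\A$ has rank $k$, \citet[Theorems 1 and 3]{lhz21} proved $\|\hA_k-\A\|_F\le\sqrt5\,\|(\hA-\A)_k\|_F$, showed that $\sqrt5$ is optimal, and treated other Schatten norms as well. They asked for an extension to approximately low-rank $\A$, which Remark~\ref{rem:Ek} supplies for the Frobenius norm. We split the error along the column space of $\hA_k$ as they do, and our extremal example is a shifted version of theirs. Testing the optimality of $\hA_k$ against a projection of $\hA$ onto a singular subspace of $\A$ is also an existing idea \citep{am07,lhz21}. The step we have not seen elsewhere is to put the two projections on \emph{opposite} sides, so that both diagonal blocks cancel before any error is incurred.

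\paragraph{Notations}
All matrices are real. We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $\sigma_j(\cdot)$ for the $j$th largest singular value. For an $m\times n$ matrix $\mathbf M$ and $1\le k\le\min\{m,n\}$, a \emph{best rank-$k$ approximation} $\mathbf M_k$ is any minimizer of $\|\mathbf M-\mathbf X\|_F$ over matrices $\mathbf X$ of rank at most $k$. These minimizers are the rank-$k$ truncated SVDs of $\mathbf M$ \citep{ey36}, so $\|\mathbf M-\mathbf M_k\|_2=\sigma_{k+1}(\mathbf M)$. Double subscripts denote the blocks obtained by cutting after row $k$ and after column $k$:
\[
\mathbf M=\begin{bmatrix}\mathbf M_{11}&\mathbf M_{12}\\ \mathbf M_{21}&\mathbf M_{22}\end{bmatrix},
\qquad \mathbf M_{11}\in\mathbb R^{k\times k}.
\]
An empty block has norm zero. Throughout, $\E=\hA-\A$.

\section{Sharp Frobenius-norm Approximation and Applications}\label{sec:main}

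The following theorem is proved in Section~\ref{sec:proof}. It assumes no symmetry, no spectral gap and no upper bound on $\delta$.

\begin{theorem}\label{thm:main}
Let $\A$ and $\hA$ be $m\times n$ matrices with $\|\hA-\A\|_2\le\delta$. For any best rank-$k$ approximations $\A_k$ and $\hA_k$,
\begin{equation}
\|\hA_k-\A\|_F^2\le\bigl(\|\A-\A_k\|_F+2\sqrt k\,\delta\bigr)^2+k\delta^2.
\label{eq:sharp}
\end{equation}
In particular,
\begin{equation}
\|\hA_k-\A\|_F\le\|\A-\A_k\|_F+\sqrt{5k}\,\delta.
\label{eq:additive}
\end{equation}
\end{theorem}

\begin{remark}\label{rem:Ek}
Both bounds remain true if $\sqrt k\,\delta$ is replaced throughout by $\|\E_k\|_F$, which is no larger. See Appendix~\ref{sec:appendix}.
\end{remark}

Substituting $\delta=\epsilon^2\sigma_{k+1}(\A)=\epsilon^2\|\A-\A_k\|_2$ into Eq.~\eqref{eq:additive} gives the main theorem of \citet{dws17} with smaller constants.

\begin{corollary}[Gap-free bound]\label{cor:dws}
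If $\|\hA-\A\|_2\le\epsilon^2\sigma_{k+1}(\A)$ for some $\epsilon>0$, then
\[
\|\hA_k-\A\|_F\le\|\A-\A_k\|_F+\sqrt{5k}\,\epsilon^2\|\A-\A_k\|_2.
\]
Since $1\le1+32\epsilon$ and $\sqrt5\le102\sqrt2$, Eq.~\eqref{eq:dws} holds.
\end{corollary}

A different substitution gives their Theorem 2.2, again with $\sqrt5$ in place of $102\sqrt2$.

\begin{corollary}[Gap-dependent bound]\label{cor:gap}
If $\|\hA-\A\|_2\le\epsilon(\sigma_k(\A)-\sigma_{k+1}(\A))$ for some $\epsilon>0$, then
\[
\|\hA_k-\A\|_F\le\|\A-\A_k\|_F+\sqrt{5k}\,\epsilon\,(\sigma_k(\A)-\sigma_{k+1}(\A)).
\]
\end{corollary}

The closest earlier argument is that of \citet[Eqs.~(13)--(15) and (18) of the arXiv version]{klopp11}. Put $x=\|\hA_k-\A\|_F$ and $\tau=\|\A-\A_k\|_F$. Adapted to a fixed rank, the argument expands $\|\hA-\hA_k\|_F^2\le\|\hA-\A_k\|_F^2$ to obtain
\begin{align*}
x^2-\tau^2&\le2\,\mathrm{tr}\bigl(\E^\top(\hA_k-\A_k)\bigr)\le2\delta\|\hA_k-\A_k\|_*\\
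&\le2\sqrt{2k}\,\delta\|\hA_k-\A_k\|_F\le2\sqrt{2k}\,\delta\,(x+\tau),
\end{align*}
and solves for $x$ to get $x\le\tau+\sqrt{8k}\,\delta$. A bound of the shape of Eq.~\eqref{eq:additive} is therefore implicit in that work, and we claim only the new proof and the sharp form. Klopp's route is also short, but it needs the duality between the spectral and nuclear norms, the Cauchy--Schwarz inequality for the singular values of $\hA_k-\A_k$, subadditivity of rank, and an inequality with the unknown on both sides. Our proof drops all four. It bounds the error directly, never refers to a singular value, and uses the spectral norm only to bound the length of a row or a column.

Theorem~\ref{thm:main} cannot be improved in terms of $k$, $\delta$ and $\|\A-\A_k\|_F$, even for PSD matrices. The example showing this is in Appendix~\ref{sec:appendix}.

\begin{proposition}[Sharpness]\label{prop:sharp}
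Fix $n\ge2k$, $\tau\ge0$ and $\delta>0$. Over all $n\times n$ PSD matrices $\A,\hA$ such that $\|\A-\A_k\|_F=\tau$, $\|\hA-\A\|_2\le\delta$ and $\hA_k$ is unique,
\[
\sup\|\hA_k-\A\|_F^2=(\tau+2\sqrt k\,\delta)^2+k\delta^2.
\]
\end{proposition}

\subsection{Matrix completion and covariance estimation}

To reach relative error $1+O(\epsilon)$ in these two problems, \citet[Theorems 2.3 and 2.5]{dws17} take enough samples to make $\delta$ of order $\min\{\epsilon^2,1/k\}\,\sigma_{k+1}(\A)$. By Eq.~\eqref{eq:additive},
\[
\|\hA_k-\A\|_F\le(1+\epsilon)\|\A-\A_k\|_F
\qquad\text{whenever}\qquad
\delta\le\frac{\epsilon}{\sqrt{5k}}\|\A-\A_k\|_F.
\]
Up to a constant this condition is never more demanding, because $\min\{\epsilon^2,1/k\}\le\epsilon/\sqrt k$ and $\sigma_{k+1}(\A)\le\|\A-\A_k\|_F$.

\subsection{Matrix de-noising}

For noise of level $\nu$, on the event $\|\E\|_2\le C\nu$, Eq.~\eqref{eq:additive} gives $\|\hA_k-\A\|_F\le\|\A-\A_k\|_F+C\sqrt{5k}\,\nu$ for all $k$ at once. In contrast to \citet[Theorem 2.4]{dws17}, the bias has coefficient one, and $\nu$ need not be small compared with $\sigma_{k+1}(\A)$.

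\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Write $\tau=\|\A-\A_k\|_F$ and $\eta=\sqrt k\,\delta$.

\paragraph{Choosing coordinates}
For orthogonal $\mathbf U$ and $\mathbf V$, the map $\mathbf M\mapsto\mathbf U^\top\mathbf M\mathbf V$ preserves rank and both norms in the theorem. Choose $\mathbf U$ to move the column space of $\hA_k$ into the first $k$ coordinates, and $\mathbf V$ to do the same for the row space of $\A_k$. We may thus assume that $\hA_k$ vanishes outside its first $k$ rows and $\A_k$ vanishes outside its first $k$ columns. Every matrix of either shape has rank at most $k$, so optimality forces
\[
\hA_k=\begin{bmatrix}\hA_{11}&\hA_{12}\\ \zero&\zero\end{bmatrix},
\qquad
\A_k=\begin{bmatrix}\A_{11}&\zero\\ \A_{21}&\zero\end{bmatrix},
\qquad\text{and so}\qquad
\tau^2=\|\A_{12}\|_F^2+\|\A_{22}\|_F^2.
\]
Each row and each column of $\E$ has length at most $\delta$. Hence a submatrix of $\E$ with $k$ rows, or with $k$ columns, has Frobenius norm at most $\eta$.

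\paragraph{Comparing rows with columns}
Keeping the first $k$ rows of $\hA$ is optimal, so it discards no more than keeping the first $k$ columns. Both choices discard $\hA_{22}$, so $\|\hA_{21}\|_F\le\|\hA_{12}\|_F$. By the triangle inequality,
\begin{equation}
\|\A_{21}\|_F\le\|\hA_{21}\|_F+\eta\le\|\hA_{12}\|_F+\eta\le\|\A_{12}\|_F+2\eta.
\label{eq:key}
\end{equation}
Adding up the squared error block by block, and using $\|\A_{12}\|_F\le\tau$ in the last step, we get
\begin{align*}
\|\hA_k-\A\|_F^2
&=\bigl\|[\,\E_{11}\ \ \E_{12}\,]\bigr\|_F^2+\|\A_{21}\|_F^2+\|\A_{22}\|_F^2\\
&\le\eta^2+(\|\A_{12}\|_F+2\eta)^2+\|\A_{22}\|_F^2
\;\le\;\eta^2+(\tau+2\eta)^2.
\end{align*}
This is Eq.~\eqref{eq:sharp}. The right-hand side equals $\tau^2+4\tau\eta+5\eta^2\le(\tau+\sqrt5\,\eta)^2$, which gives Eq.~\eqref{eq:additive}. \qed

\section{Discussion}

We close with a comment on the original proof and a limitation of ours.

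\subsection{The reference matrix in the original proof}\label{sec:reference}

Our proof never shows that $\hA_k$ is close to a truncation of $\A$, and at the scale $\sqrt k\,\delta$ it need not be. Take $k=1$ and
\[
\A=\begin{bmatrix}1+2\epsilon&0\\0&1\end{bmatrix},
\qquad
\hA=\begin{bmatrix}1+2\epsilon&\epsilon^2\\ \epsilon^2&1\end{bmatrix},
\]
so that $\|\hA-\A\|_2=\epsilon^2=\epsilon^2\sigma_2(\A)$. The eigenvalues of $\hA$ are $\lambda_\pm=1+\epsilon\pm\epsilon\sqrt{1+\epsilon^2}$, and $\hA_1=\lambda_+(\hA-\lambda_-\I)/(\lambda_+-\lambda_-)$. Since $\A_1$ is diagonal, the off-diagonal entry of $\hA_1$ gives
\[
\|\hA_1-\A_1\|_2\ge\frac{\lambda_+\,\epsilon}{2\sqrt{1+\epsilon^2}}\ge\frac\epsilon2.
\]
Here $\sigma_1(\A)\ge(1+2\epsilon)\sigma_2(\A)$, so the reference matrix $\widetilde{\A}$ of \citet{dws17} equals $\A_1$. Their Lemma 3.4 (arXiv version) then asserts $\|\hA_1-\A_1\|_2\le102\epsilon^2$, which fails for $\epsilon<1/204$. Corollaries~\ref{cor:dws} and~\ref{cor:gap} show that their Theorems 2.1 and 2.2 hold nonetheless.

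\subsection{Other Schatten norms}

The cancellation behind Eq.~\eqref{eq:key} works because the squared Frobenius norm is additive over blocks. Other Schatten norms $\|\cdot\|_{S_q}$ lack this property, so our argument does not answer the following form of the question of \citet{lhz21}.

\begin{question}
For which $q\in[1,\infty)$ other than $2$ is there a constant $C_q$ such that
$\|\hA_k-\A\|_{S_q}\le\|\A-\A_k\|_{S_q}+C_q\|\E_k\|_{S_q}$
for all $\A$, $\hA$ and $k$, and what is its least value?
\end{question}

\appendix

\section{Proofs of Proposition~\ref{prop:sharp} and Remark~\ref{rem:Ek}}\label{sec:appendix}

Theorem~\ref{thm:main} and its corollaries do not depend on this appendix.

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
The upper bound is Eq.~\eqref{eq:sharp}. For the lower bound we adapt the example of \citet[Theorem 3]{lhz21}, which treats $\tau=0$. Let $s=\tau/\sqrt k$ and $0<t\le\delta$, let $\I$ be the $k\times k$ identity, and set
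\[
\A=\diag\bigl((s+2\delta-t)\I,\ s\I,\ \zero\bigr),
\qquad
\hA=\diag\bigl((s+\delta-t)\I,\ (s+\delta)\I,\ \zero\bigr).
\]
Both matrices are PSD, $\|\hA-\A\|_2=\delta$ and $\|\A-\A_k\|_F=\sqrt k\,s=\tau$. The unique best rank-$k$ approximation of $\hA$ is $\diag(\zero,(s+\delta)\I,\zero)$. Therefore
\[
\|\hA_k-\A\|_F^2=k(s+2\delta-t)^2+k\delta^2,
\]
which tends to $(\tau+2\sqrt k\,\delta)^2+k\delta^2$ as $t\to0$.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:Ek}]
Section~\ref{sec:proof} uses $\eta$ only as a bound on the Frobenius norm of the first $k$ rows, and of the first $k$ columns, of $\E$. The change of coordinates does not affect $\|\E_k\|_F$. Let $\mathbf X$ agree with $\E$ on those rows (or on those columns) and vanish elsewhere. Then $\mathbf X$ has rank at most $k$, so
\[
\|\mathbf X\|_F^2=\|\E\|_F^2-\|\E-\mathbf X\|_F^2\le\|\E\|_F^2-\|\E-\E_k\|_F^2=\|\E_k\|_F^2.
\]
The proof therefore goes through with $\eta=\|\E_k\|_F$.
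\end{proof}

\end{document}
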